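\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A First-Moment Proof of Deep Neural Network Approximation for
High-Dimensional Parabolic Integro-Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baranek proved that a $\tanh$-activated Euler--Monte Carlo network
approximates the solution of a linear parabolic integro-differential equation
in a weighted $L^2$ norm, with a number of parameters polynomial in the
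dimension and in the inverse accuracy. We give a short proof of this theorem
for the same network, with the same power of the accuracy and under weaker
hypotheses. One branch of the network is compared directly with the exact jump
diffusion, and the comparison is made in the first moment, where the local
errors can be summed by the triangle inequality. This removes the intermediate
Euler schemes, the maximal estimates for their errors, all moment bounds for
the network states, and all sixth-moment assumptions.
\end{abstract}

\section{Introduction}
The subject of this article is the partial integro-differential equation
(PIDE)
\begin{equation}\label{eq:pide}
\begin{cases}
-\partial_t u(t,x)=\mathcal L_tu(t,x)+a(t,x)\cdot\nabla u(t,x)+b(t,x),\\
u(T,x)=g(x),
\end{cases}
\end{equation}
posed for $t\in[0,T)$ and $x\in\R^d$, with the same $T>0$ in every dimension.
Here
\begin{align*}
\mathcal L_tu(t,x)=\frac12\Delta u(t,x)
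+\int_\Z\bigl[&u(t,x+c(t,x,z))-u(t,x)\\
&-c(t,x,z)\cdot\nabla u(t,x)\bigr]\,\nu(\dd z),
\end{align*}
and $\nu$ is a finite measure on $\Z=\R^d\setminus\{0\}$.
Baranek~\cite{Baranek} associates with \eqref{eq:pide} a recurrent network.
Its branches are Euler trajectories with a $\tanh$ activation and a sampled
compensator, and its parameters are the stored random samples. The main result
of that paper \cite[Theorem~3.14]{Baranek} says that some realization with at
most $C(1+d)^r\varepsilon^{-q}$ parameters lies within $\varepsilon$ of $u$ in
a weighted $L^2$ norm on $[0,T]\times\R^d$. Our aim is a simpler proof of this
result, which appears below as Theorem~\ref{thm:main}.

The original proof passes from the exact process to the Euler scheme, then to
the Euler scheme with a sampled compensator, and then to the activated scheme.
Each of the three comparisons is made in mean square and has its own martingale
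decomposition, maximal inequality and Gr\"onwall argument. The last one also
needs sixth moments of the network states.

We make one comparison. Since $b$ and $g$ are bounded, so is the variance of a
branch. Since they are Lipschitz, the bias is controlled by the \emph{first}
moment of the trajectory error. This moment suits the problem, because the
Brownian noise is additive and the expected number of jumps in a step is
proportional to its length. Indeed, with $\alpha\le1/2$ the time regularity of
the coefficients, a step of length $h$ commits a discretization error whose
mean norm is $O(h^{1+\alpha})$, and such errors can simply be added. The
corresponding root-mean-square bound, $O(h^{1/2+\alpha})$, is too large for
that. Moreover, we evaluate every local error on the exact process. It is
independent of the compensator sample, and its second moments are all we need.

The general tools are known. Obtaining a network as a good realization of a
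Monte Carlo method goes back to work on Kolmogorov equations \cite{GHJW,JSW};
see \cite{HJS} for space--time approximation. Gonon and Schwab~\cite{GS} treat
linear PIDEs through a chain of strong approximations that includes sampling
the compensator, and Neufeld, Nguyen and Wu~\cite{NNW} treat semilinear PIDEs.
These two papers concern ReLU networks and do not cover the present
architecture. Euler schemes with $\tanh$ applied to the increments were
analysed by Zhang and Ma~\cite{ZM}, in mean square and through moment bounds
for the scheme.

Two earlier ideas are closest to our argument. The first is to insert the exact
solution into the one-step map, so that moments of the scheme are never needed.
Beyn, Isaak and Kruse~\cite{BIK} developed it for stochastic equations in
$L^2$, where it requires splitting each local error into a conditional mean and
a centred part. The second is to estimate jumps of finite variation in $L^1$,
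as in Graham~\cite{Graham} and, for one-step Euler maps, Alfonsi and
Bally~\cite{AB}. Our contribution is to show that these ideas, with an
elementary inequality for $\tanh$, handle the time step, the sampled
compensator and the activation in a single estimate. The architecture, the
conditioning on the compensator sample and the final selection of a realization
follow~\cite{Baranek}. No result from the papers just mentioned is used in the
proof.

\section{Preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm. For each $d$ let
$\lambda=\nu(\Z)\in(0,\infty)$ and $\rho=\nu/\lambda$. Let $W$ be a standard
Wiener process in $\R^d$, let $\mu$ be an independent Poisson random measure
with intensity $\dd v\,\nu(\dd z)$, and put
$\tilde\mu=\mu-\dd v\,\nu(\dd z)$. We use the usual augmented filtration of
$(W,\mu)$.

The Borel functions $a,c$ (with values in $\R^d$) and $b,g$ (with values in
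$\R$), the measure $\nu$ and a weight $\mu_f$ all depend on $d$. Fix
$\alpha\in(0,1/2]$ and $C_0\ge1$, both independent of $d$. We suppose that for
each $d$ there are numbers
\[
1\le Q\le C_0(1+d)^{C_0},\qquad 0\le L\le C_0\bigl(1+\log(1+d)\bigr)
\]
such that the following hold for all $s,t\in[0,T]$ and $x,y\in\R^d$.
\begin{itemize}[leftmargin=3em]
\item[(A)] $\norm{a(t,0)}\le Q$ and
$\norm{a(t,x)-a(s,y)}\le L\norm{x-y}+Q|t-s|^\alpha$.
\item[(B)] $|b(t,x)|\le Q$ and
$|b(t,x)-b(s,y)|\le Q(\norm{x-y}+|t-s|^\alpha)$.
\item[(G)] $|g(x)|\le Q$ and $|g(x)-g(y)|\le Q\norm{x-y}$.
\item[(C)] $\lambda\le Q$,
$\int_\Z\norm{c(t,x,z)}^2\nu(\dd z)\le Q+L\norm{x}^2$, and
\[
\int_\Z\norm{c(t,x,z)-c(s,x,z)}\,\nu(\dd z)\le Q(1+\norm{x})|t-s|^\alpha.
\]
\item[(C*)] $\lambda\norm{c(t,x,z)-c(t,y,z)}\le L\norm{x-y}$ for all $z$ in a
set $\Z_0$ of full $\nu$-measure that does not depend on $t,x,y$.
\item[(F)] $\mu_f$ is a Borel probability measure on $[0,T]\times\R^d$ with
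$\int(1+\norm{x})^2\,\dd\mu_f\le Q$.
\item[(U)] $u$ is continuous on $[0,T]\times\R^d$, is of class $C^{1,2}$ on
$[0,T)\times\R^d$, and solves \eqref{eq:pide}. Also
$|u(t,x)|\le K_u(1+\norm{x}^2)$, where $K_u$ may depend on $d$ in any way.
\end{itemize}
These assumptions are in force throughout. The notation $U\lesssim V$ means
$U\le C(1+d)^\kappa V$, with $C,\kappa$ depending only on $T,\alpha,C_0$. Thus
$d$, $Q$, $L$ and $e^{3LT}$ are all $\lesssim1$.

\begin{remark}\label{rem:hyp}
The hypotheses of \cite[Theorem~3.14]{Baranek} imply ours. In the notation of
that paper, $\norm{a(t,0)}\le K_a$, $|b|\le M_b$ and $|g|\le M_g$. The numbers
$L_a,L_b,L_g$ are the Lipschitz constants of $a,b,g$, and $L_a,L_b$ are also
H\"older constants in time, with exponents $\alpha_a,\alpha_b\in(0,1]$. The
jump coefficient is $\ell_c$-Lipschitz in $x$ for $z\in\Z_0$. It satisfies
$\norm{c(0,0,\cdot)}_{L^2(\nu)}\le K_c$ and, with $\beta_c\in(0,1]$,
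\[
\norm{c(t,x,\cdot)-c(s,y,\cdot)}_{L^2(\nu)}
\le L_c\bigl(\norm{x-y}+(1+\norm{y})|t-s|^{\beta_c}\bigr).
\]
Each of $K_a$, $K_c$, $M_b$, $M_g$, $L_b$, $L_g$, $\lambda$, $L_a^2$, $L_c^2$,
$(\lambda\ell_c)^2$ and the second moment of $\mu_f$ is assumed there to be
$O(1+\log(1+d))$, and (U) is assumed as well. Take
\[
\alpha=\min\{1/2,\alpha_a,\alpha_b,\beta_c\},\qquad
L=L_a+2L_c^2+\lambda\ell_c .
\]
Then our conditions hold with a polynomially bounded $Q$, because
\[
\int_\Z\norm{c(t,x,z)}^2\nu(\dd z)\le2(K_c+T^{\beta_c}L_c)^2+2L_c^2\norm{x}^2,
\]
$\norm{\cdot}_{L^1(\nu)}\le\sqrt\lambda\,\norm{\cdot}_{L^2(\nu)}$, and
$|t-s|^\gamma\le(1+T)|t-s|^\alpha$ for $\gamma\in[\alpha,1]$. The sixth-moment
conditions of \cite{Baranek} on $c$, $\nu$ and $\mu_f$, and its polynomial
bound on $1/\lambda$, are not needed.
\end{remark}

Besides It\^o's formula, we use two textbook facts; see
\cite[Chapters~4 and~6]{Applebaum} and \cite{Kunita}. First, for fixed $d$ the
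coefficients $a$ and $c$ are Lipschitz and of linear growth in $x$, uniformly
in time, with $c$ measured in $L^2(\nu)$. Hence for each $(t,x)$ the equation
\begin{equation}\label{eq:sde}
\dd X_v=a(v,X_v)\,\dd v+\dd W_v+\int_\Z c(v,X_{v-},z)\,\tilde\mu(\dd v,\dd z),
\qquad X_t=x,
\end{equation}
has a unique adapted c\`adl\`ag solution on $[t,T]$, and
$\E\sup_v\norm{X_v}^2<\infty$. Only the finiteness of this expectation is used.
Second, a predictable integrand $\psi$ satisfies
\begin{equation}\label{eq:poisson}
\begin{aligned}
\E\Bigl\lVert\iint\psi\,\dd\tilde\mu\Bigr\rVert
&\le2\,\E\iint\norm{\psi}\,\nu(\dd z)\,\dd v,\\
\E\Bigl\lVert\iint\psi\,\dd\tilde\mu\Bigr\rVert^2
&=\E\iint\norm{\psi}^2\,\nu(\dd z)\,\dd v,
\end{aligned}
\end{equation}
whenever the right-hand side is finite. The first line follows from the
triangle inequality and the compensation formula; the second is the isometry.

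For an input $(t,x)$, which we usually omit from the notation, put
\[
w=1+\norm{x},\qquad H=g(X_T)+\int_t^Tb(v,X_v)\,\dd v .
\]

\begin{lemma}\label{lem:exact}
The Feynman--Kac formula $u(t,x)=\E H$ holds, and for $t\le s\le v\le T$,
\[
\E(1+\norm{X_v})^2\lesssim w^2,\qquad \E\norm{X_v-X_s}^2\lesssim w^2(v-s).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\partial_t+\mathcal L_t+a\cdot\nabla$, and let $\varphi(s,y)$
be either $u(s,y)$ or $\norm{y}^2$. In the first case $\mathcal A\varphi=-b$.
In the second,
\begin{align*}
|\mathcal A\varphi(s,y)|
&=\Bigl|d+\int_\Z\norm{c(s,y,z)}^2\nu(\dd z)+2y\cdot a(s,y)\Bigr|\\
&\le d+Q+Q^2+(1+3L)\norm{y}^2 .
\end{align*}
By It\^o's formula, $\varphi(v,X_v)-\int_t^v\mathcal A\varphi(s,X_s)\,\dd s$ is
a local martingale on $[t,T)$. It is dominated by a multiple of
$1+\sup_v\norm{X_v}^2$, so it is a martingale, and
\[
\E\varphi(v,X_v)=\varphi(t,x)+\int_t^v\E\,\mathcal A\varphi(s,X_s)\,\dd s .
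\]
This extends to $v=T$ by dominated convergence, as $X_{T-}=X_T$ almost surely.
The choice $\varphi=u$ gives $u(t,x)=\E H$. The other choice and Gr\"onwall's
lemma give
\[
\E\norm{X_v}^2\le e^{(1+3L)T}\bigl(\norm{x}^2+(d+Q+Q^2)T\bigr)\lesssim w^2 .
\]
By (A), (C) and \eqref{eq:poisson}, the three terms of \eqref{eq:sde},
integrated over $(s,v]$, therefore have second moments $\lesssim w^2(v-s)^2$,
$=d(v-s)$ and $\lesssim w^2(v-s)$, respectively. This proves the last bound.
\end{proof}

The rest of the article has three steps. Section~\ref{sec:branch} bounds the
error of one trajectory, Section~\ref{sec:mc} averages the trajectories, and
Section~\ref{sec:net} defines the network and selects its parameters.

\section{Approximation algorithm}
Fix positive integers $N,M,M_z$ with $h=T/N\le1$. For an input time $t$, let
$t=\tau_0<\dots<\tau_K=T$ consist of $t$ and the multiples of $h$ in $(t,T]$,
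and put $\delta_k=\tau_{k+1}-\tau_k$. Then $K\le N$, $\delta_k\le h$ and
$\sum_{k<K}\delta_k\le T$. If $t=T$, then $K=0$ and all sums over $k$ are
empty. Let $\sigma:\R^d\to\R^d$ apply $\tanh$ to each coordinate. Given marks
$\mathbf z=(z^1,\dots,z^{M_z})$, the exact and the sampled compensator are
\[
I(s,y)=\int_\Z c(s,y,z)\,\nu(\dd z),\qquad
\widehat I_{\mathbf z}(s,y)=\frac{\lambda}{M_z}\sum_{\ell=1}^{M_z}c(s,y,z^\ell).
\]

\subsection{First-moment consistency for activated Euler trajectories}
\label{sec:branch}
We need only the following properties of the activation. The two powers in the
inequality serve different purposes. The cube makes the contribution of a
Brownian increment small, and the square lets us treat the drift with second
moments alone.

\begin{lemma}\label{lem:tanh}
The map $\sigma$ is $1$-Lipschitz, and for all $y,y'\in\R^d$,
\[
\norm{y+y'-\sigma(y+y')}\le4\norm{y}^2+8\norm{y'}^3 .
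\]
\end{lemma}

\begin{proof}
We have $0\le1-\tanh'(r)=\tanh^2(r)\le\min\{1,|r|,r^2\}$. This gives the
Lipschitz bound, and also $|r-\tanh r|\le|r|^j$ for $j=2,3$. Hence
$\norm{V-\sigma(V)}\le\norm{V}^j$ for $V\in\R^d$ and $j=2,3$. Take $V=y+y'$,
with $j=2$ if $\norm{y}\ge\norm{y'}$ and $j=3$ otherwise.
\end{proof}

In this subsection $\mathbf z\in\Z_0^{M_z}$ is deterministic. Using the noise
of \eqref{eq:sde}, put $\Delta W_k=W_{\tau_{k+1}}-W_{\tau_k}$ and define the
random maps
\begin{align*}
F_k(y)={}&\sigma\bigl(\delta_ka(\tau_k,y)+\Delta W_k\bigr)
-\delta_k\widehat I_{\mathbf z}(\tau_k,y)\\
&+\int_{(\tau_k,\tau_{k+1}]\times\Z}c(\tau_k,y,z)\,\mu(\dd v,\dd z).
\end{align*}
The activated trajectory and its output are
\begin{equation}\label{eq:branch}
\xi_0=x,\qquad \xi_{k+1}=\xi_k+F_k(\xi_k),\qquad
\widehat H=g(\xi_K)+\sum_{k<K}\delta_kb(\tau_k,\xi_k).
\end{equation}

\begin{proposition}\label{prop:branch}
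For every input $(t,x)$ and every $\mathbf z\in\Z_0^{M_z}$,
\[
\E|H-\widehat H|\lesssim wh^\alpha+\eta(\mathbf z),\qquad
\eta(\mathbf z):=\sum_{k<K}\delta_k\,
\E\norm{(\widehat I_{\mathbf z}-I)(\tau_k,X_{\tau_k})}.
\]
\end{proposition}

\begin{proof}
Both $|H|$ and $|\widehat H|$ are at most $(1+T)Q\lesssim1$, and
$h^\alpha\ge\sqrt h$. We may therefore assume that $w\sqrt h\le1$. Define the
global and local errors
\[
e_k=\E\norm{X_{\tau_k}-\xi_k},\qquad
R_k=X_{\tau_{k+1}}-X_{\tau_k}-F_k(X_{\tau_k}).
\]

\emph{Stability.} Let $n_k=\mu((\tau_k,\tau_{k+1}]\times\Z)$. Almost surely all
marks of $\mu$ lie in $\Z_0$. Then Lemma~\ref{lem:tanh}, (A) and (C*) show that
$F_k$ is Lipschitz with constant $2L\delta_k+Ln_k/\lambda$. This constant has
mean $3L\delta_k$ and is independent of $(X_{\tau_k},\xi_k)$. From
\[
X_{\tau_{k+1}}-\xi_{k+1}
=X_{\tau_k}-\xi_k+F_k(X_{\tau_k})-F_k(\xi_k)+R_k
\]
we get $e_{k+1}\le(1+3L\delta_k)e_k+\E\norm{R_k}$. Since $e_0=0$,
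\begin{equation}\label{eq:stability}
\max_{k\le K}e_k\le e^{3LT}\sum_{k<K}\E\norm{R_k}.
\end{equation}

\emph{Local error.} For $v\in(\tau_k,\tau_{k+1}]$ put
$\Delta a_v=a(v,X_{v-})-a(\tau_k,X_{\tau_k})$, and define $\Delta b_v$ and
$\Delta c_v(z)$ in the same way. As $X_{v-}=X_v$ almost surely, (A), (B), (C),
(C*) and Lemma~\ref{lem:exact} give
\begin{equation}\label{eq:oscillation}
\begin{aligned}
&\E\Bigl[\norm{\Delta a_v}+|\Delta b_v|
+\int_\Z\norm{\Delta c_v(z)}\,\nu(\dd z)\Bigr]\\
&\qquad\lesssim\E\norm{X_v-X_{\tau_k}}+h^\alpha\,\E(1+\norm{X_{\tau_k}})
\lesssim wh^\alpha .
\end{aligned}
\end{equation}
Let $V_k=\delta_ka(\tau_k,X_{\tau_k})+\Delta W_k$. Subtracting
$F_k(X_{\tau_k})$ from the increment of \eqref{eq:sde} yields
\begin{align*}
R_k={}&\int_{\tau_k}^{\tau_{k+1}}\Delta a_v\,\dd v
+\int_{(\tau_k,\tau_{k+1}]\times\Z}\Delta c_v(z)\,\tilde\mu(\dd v,\dd z)\\
&+\bigl(V_k-\sigma(V_k)\bigr)
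+\delta_k(\widehat I_{\mathbf z}-I)(\tau_k,X_{\tau_k}).
\end{align*}
By \eqref{eq:oscillation} and the first line of \eqref{eq:poisson}, the two
integrals have mean norm $\lesssim\delta_kwh^\alpha$. For the third term, use
Lemmas~\ref{lem:tanh} and~\ref{lem:exact}, the Gaussian moment
$\E\norm{\Delta W_k}^4=d(d+2)\delta_k^2$, and $w\sqrt h\le1\le w$:
\begin{align*}
\E\norm{V_k-\sigma(V_k)}
&\le4\delta_k^2\,\E\norm{a(\tau_k,X_{\tau_k})}^2+8\,\E\norm{\Delta W_k}^3\\
&\lesssim\delta_k\bigl(w^2h+\sqrt h\bigr)\le2\delta_kwh^\alpha .
\end{align*}
The mean norms of the fourth terms add up to $\eta(\mathbf z)$. So
\eqref{eq:stability} gives $\max_ke_k\lesssim wh^\alpha+\eta(\mathbf z)$.

\emph{Output.} By (B), (G) and \eqref{eq:oscillation},
\[
\E|H-\widehat H|\le Qe_K+Q\sum_{k<K}\delta_ke_k+\int_t^T\E|\Delta b_v|\,\dd v
\lesssim wh^\alpha+\eta(\mathbf z).\qedhere
\]
\end{proof}

\subsection{Approximation of $u$ in mean square}\label{sec:mc}
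Now draw $\mathbf Z\sim\rho^{\otimes M_z}$ independently of all other
randomness. Let $\mathrm{MC}(t,x)$ be the average of $M$ outputs
\eqref{eq:branch} that are driven by independent copies of $(W,\mu)$ and share
the marks $\mathbf z=\mathbf Z$.

\begin{lemma}\label{lem:mc}
For every input $(t,x)$,
\[
\E|u(t,x)-\mathrm{MC}(t,x)|^2
\lesssim(1+\norm{x})^2\Bigl(h^{2\alpha}+\frac1M+\frac1{M_z}\Bigr).
\]
\end{lemma}

\begin{proof}
Almost surely $\mathbf Z\in\Z_0^{M_z}$. Given $\mathbf Z$, the $M$ outputs are
independent, identically distributed and bounded by $(1+T)Q$. The
bias--variance identity, $u(t,x)=\E H$ and Proposition~\ref{prop:branch} give
\[
\E\bigl[\,|u(t,x)-\mathrm{MC}(t,x)|^2\bigm|\mathbf Z\bigr]
\lesssim w^2h^{2\alpha}+\eta(\mathbf Z)^2+\frac1M .
\]
For deterministic $(s,y)$, the vector $\widehat I_{\mathbf Z}(s,y)$ is an
average of $M_z$ independent vectors with mean $I(s,y)$. Hence
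\[
\E\norm{(\widehat I_{\mathbf Z}-I)(s,y)}^2
\le\frac{\lambda}{M_z}\int_\Z\norm{c(s,y,z)}^2\nu(\dd z)
\lesssim\frac{(1+\norm{y})^2}{M_z}.
\]
The exact process $X$ is independent of $\mathbf Z$. By Cauchy--Schwarz and
Lemma~\ref{lem:exact}, therefore,
\[
\E\,\eta(\mathbf Z)^2\le T\sum_{k<K}\delta_k\,
\E\norm{(\widehat I_{\mathbf Z}-I)(\tau_k,X_{\tau_k})}^2
\lesssim\frac{w^2}{M_z}.\qedhere
\]
\end{proof}

\subsection{The activated network and its size}\label{sec:net}
We recall the architecture of \cite[Section~3.3]{Baranek}. For each branch
$1\le m\le M$ and each cell $0\le k<N$, the network stores a vector
$G_{m,k}\in\R^d$, a count $C_{m,k}\in\{0,1,\dots\}$, and timestamps and marks
$(U_{m,k,n},Y_{m,k,n})\in(0,h)\times\Z$ for $1\le n\le C_{m,k}$. It also stores
one list $\mathbf z\in\Z^{M_z}$, shared by all cells and branches. None of
these depends on the input. Given $(t,x)$, it sets $\xi_0^m=x$ and computes,
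for $k<K$,
\begin{equation}\label{eq:network}
\begin{aligned}
\xi_{k+1}^m={}&\xi_k^m
+\sigma\bigl(\delta_ka(\tau_k,\xi_k^m)+\sqrt{\delta_k}\,G_{m,k}\bigr)
-\delta_k\widehat I_{\mathbf z}(\tau_k,\xi_k^m)\\
&+\sum_{n=1}^{C_{m,k}}\mathbf 1_{\{U_{m,k,n}\le\delta_k\}}\,
c(\tau_k,\xi_k^m,Y_{m,k,n}).
\end{aligned}
\end{equation}
Its output is
\begin{equation}\label{eq:readout}
\Phi(t,x)=\frac1M\sum_{m=1}^M
\Bigl[g(\xi_K^m)+\sum_{k<K}\delta_kb(\tau_k,\xi_k^m)\Bigr].
\end{equation}
As in \cite{Baranek}, evaluations of $a,b,c,g$ are fixed operations, and the
size is the number of stored scalars, including the $M$ averaging weights. Only
the vectors $G_{m,k}$ and the two kinds of marks are trainable. With
$J=\sum_{m,k}C_{m,k}$, the two parameter counts are
\[
P_{\mathrm{train}}=d(MN+J+M_z),\qquad
P_{\mathrm{all}}=(d+1)(MN+J)+dM_z+M .
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A), (B), (G), (C), (C*), (F)} and \textup{(U)}. There are
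$C,r>0$, depending only on $T,\alpha,C_0$, with the following property. For
every $d\ge1$ and $\varepsilon\in(0,1)$, some deterministic finite realization
$\Phi_{d,\varepsilon}$ of \eqref{eq:network}--\eqref{eq:readout} satisfies
\[
\norm{u-\Phi_{d,\varepsilon}}_{L^2(\mu_f)}<\varepsilon,\qquad
P_{\mathrm{train}}\le P_{\mathrm{all}}\le C(1+d)^r\varepsilon^{-(2+1/\alpha)} .
\]
\end{theorem}

\begin{proof}
Draw the stored data independently: $G_{m,k}$ standard Gaussian, $C_{m,k}$
Poisson with mean $\lambda h$, the timestamps uniform on $(0,h)$, and all marks
with law $\rho$. For each of the countably many values of the counts, $\Phi$ is
a Borel function of the input and the remaining data. So $\Phi$ is jointly
measurable.

Fix $(t,x)$. The pairs stored in one cell form a Poisson random measure on
$(0,h)\times\Z$ with intensity $\dd v\,\nu(\dd z)$. Up to a time shift, those
with timestamp at most $\delta_k$ are thus distributed as the atoms of $\mu$ in
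$(\tau_k,\tau_{k+1}]\times\Z$. Also $\sqrt{\delta_k}\,G_{m,k}$ has the law of
$\Delta W_k$. By independence, $\Phi(t,x)$ has the law of $\mathrm{MC}(t,x)$.
Lemma~\ref{lem:mc}, Tonelli's theorem and (F) now give
\[
\E\norm{u-\Phi}_{L^2(\mu_f)}^2\le D\Bigl(h^{2\alpha}+\frac1M+\frac1{M_z}\Bigr),
\]
where $1\le D\lesssim1$ and $D$ does not depend on $N,M,M_z$. Choose
\[
M=M_z=\lceil12D\varepsilon^{-2}\rceil,\qquad N=\lceil TM^{1/(2\alpha)}\rceil .
\]
Then $h^{2\alpha}\le1/M\le1$, so
$\E\norm{u-\Phi}_{L^2(\mu_f)}^2\le\varepsilon^2/4$. Since $\E J=M\lambda T$,
\[
\E P_{\mathrm{all}}=(d+1)M(N+\lambda T+1)\lesssim\varepsilon^{-(2+1/\alpha)} .
\]
By Markov's inequality, each of the events
$\norm{u-\Phi}_{L^2(\mu_f)}\ge\varepsilon$ and
$P_{\mathrm{all}}>4\,\E P_{\mathrm{all}}$ has probability at most $1/4$. With
probability at least $1/2$ neither occurs, and any such draw is the required
realization.
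\end{proof}

By Remark~\ref{rem:hyp}, Theorem~\ref{thm:main} contains
\cite[Theorem~3.14]{Baranek}. It also recovers the exponent
$q=2+1/\min\{1/2,\alpha_a,\alpha_b,\beta_c\}$ obtained in the proof given
there.

\section{Conclusions}
The polynomial size bound for the activated Euler--Monte Carlo network follows
from second moments of the exact process, the recursion
$e_{k+1}\le(1+3L\delta_k)e_k+\E\norm{R_k}$, and the variance of a sample mean.
The argument also shows which hypotheses can be relaxed. Only the constant $L$
has to grow logarithmically with $d$, the other bounds may be polynomial, and
the weight need not have a density.

The proof relies on the structure of \eqref{eq:pide}. A state-dependent
diffusion coefficient would add a term of order $\sqrt{\delta_k}$ to the mean
Lipschitz constant of $F_k$, and the triangle inequality would then no longer
give \eqref{eq:stability}. Such equations lie outside both \cite{Baranek} and
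this article.

\end{document}
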